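# The Exact Price of a Hard Feature Budget in Linear Programs for Ensemble Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pruning of an ensemble of $T$ decision trees when the expected feature cost must stay within a given budget. Nan, Wang and Saligrama showed that a linear program minimizes any weighted sum of error and cost exactly. We determine how well linear programs can handle the budget itself. If the budget may be exceeded by a factor $a\in(1,T)$, the threshold for the factor lost in error is

$$\beta_T(a)=\frac aT\left(\frac{T-1}{a-1}\right)^{1-1/T}.$$

Any smaller factor requires linear programs of size $\exp(\nu^{\Omega(1)})$ on ensembles with $\nu$ nodes. Any larger factor is achieved in polynomial size, with an efficient rounding algorithm. The lower bound uses no complexity assumption. In particular, if the budget must be met exactly, no polynomial-size linear program approximates the error within any constant factor, even for two trees.

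## 1 Introduction

A deployed classifier often has a fixed allowance for computing or buying features. For a tree ensemble, pruning is a natural way to meet that allowance. A feature acquired by one tree is free for the others, so the trees should be pruned jointly.

Nan et al. [14] formulated joint pruning as an integer program whose objective is the average error of the trees plus $\lambda$ times the feature cost. They showed that its linear programming (LP) relaxation is exact. They also concluded that it yields an optimal pruning for any given budget. That last argument assumes a value of $\lambda$ whose solution spends exactly the budget, and such a value need not exist.

This leaves open what their program, or any stronger one, can guarantee under a hard budget. Say that a relaxation has *gap* $(a,b)$ if a fractional solution of cost $B$ and error $E$ guarantees a pruning of cost at most $aB$ and error at most $bE$. For the program of [14], the best $b$ is $a/(a-1)$, whatever the number of trees.

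Our main contribution is to locate the threshold for all polynomial-size linear programs at $b=\beta_T(a)$. Theorem 4.7 gives the lower bound, and Theorem 5.1 gives a matching program. For example, with two trees and a 10% budget overrun, the error factor of $11$ can be improved to about $1.74$ and no further. With 40 trees it can only be improved to about $9.24$. As $T$ grows, the guarantee of the original program becomes optimal.

## 2 Related Work

The later version [15] of the work of Nan et al. treats the penalized problem. Harviainen et al. [11] show that pruning two trees is NP-complete in a model without feature costs, where the errors are those of the combined prediction. We know of no earlier approximation threshold for pruning under a feature budget.

The trade-off $b=a/(a-1)$ comes from standard threshold rounding. It appears in work of Hayrapetyan et al. [12] on unbalanced cuts and of Gollapudi et al. [8] on conformal subgraphs. Our hard ensembles encode Minimum $k$-Union with each element in $T$ sets. Chlamtáč et al. [6] give algorithms and Sherali–Adams gaps for the general Minimum $k$-Union problem.

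Chan et al. [4] and Kothari et al. [13] transfer Sherali–Adams gaps for constraint satisfaction to arbitrary LPs. Brown-Cohen and Raghavendra [3] treat random instances. Pelleriti and Pokutta [17] recently proved exponential bounds for several problems that admit encodings with bounded independence. The transfer theorems of [4, 13] place a hard instance on a small fraction of the variables. They do not apply directly here, because the error constraint involves the whole ensemble. We instead relabel an instance that occupies all the variables.

Our proof borrows two main ideas. Building local distributions from truncated correlations on a high-girth graph is due to Charikar et al. [5]. Splitting a distribution into pieces that are fixed on a few coordinates and spread on the rest comes from [9, 10, 13].

## 3 Background and Notations

A sample $S$ has $N$ labelled examples, and feature $k$ has cost $c_k\ge0$. There are $T\ge2$ trees with $\nu$ nodes in total. Let $e_h$ count the examples at node $h$ that disagree with the majority label there. An *ensemble* consists of the trees, the feature costs, $N$ and the counts $e_h$. We consider all samples that produce these counts.

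A *pruning* is the set $X$ of internal nodes that keep their split. It must be closed under taking predecessors. As in [14], its error is the average training error of the pruned trees:

$$\mathrm{err}(X)=\mathrm{err}_0+\sum_{h\notin X}\gamma_h,\qquad \gamma_h=\frac1{NT}\Big(e_h-\sum_{h'\text{ child of }h}e_{h'}\Big)\ge0 .$$

Here $h$ ranges over internal nodes, and $\mathrm{err}_0$ is the error before pruning.

For a feature $k$ and an example $i$, take from each tree the first node that tests $k$ on the path of $i$, if there is one. The example pays $c_k$ exactly when $X$ meets this set. Collecting equal sets, the average feature cost is

$$\mathrm{cost}_S(X)=\sum_\tau c_\tau(S)\,\mathbf 1[\tau\cap X\ne\emptyset],$$

where $c_\tau(S)\ge0$ and $\tau$ ranges over nonempty sets with at most one internal node from each tree.

Fix an error target $E$ and let $\Omega=\{X:\mathrm{err}(X)\le E\}$. With $y_h$ standing for $\mathbf 1[h\in X]$, the relaxation of [14] becomes

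$$\begin{aligned}\min\ &\sum_\tau c_\tau(S)w_\tau\\ \text{s.t. }\ &y_h\le y_{\mathrm{parent}(h)},\qquad y_h\le w_\tau\ \ (h\in\tau),\qquad 0\le y,w\le1,\\ &\mathrm{err}_0+\sum_h\gamma_h(1-y_h)\le E .\end{aligned}\tag{LP0}$$

**Formulations:** We use the standard model of [4]. A *formulation of size $R$* consists of a polyhedron with $R$ inequalities, a point $\mathbf u_X$ in it for each $X\in\Omega$, and for each sample $S$ an affine function equal to $\mathrm{cost}_S(X)$ at every $\mathbf u_X$. The polyhedron may depend arbitrarily on the ensemble and on $E$. The joint routing of the examples enters through the objective, as in (LP0). The formulation *accepts* $(S,B)$ if that objective is at most $B$ somewhere on the polyhedron.

**Lifted relaxations:** Our lower bound also lets the program multiply each of its inequalities by the budget constraint. A *lifted relaxation of size $R$* is a list of nonnegative functions $\psi_1=1,\psi_2,\dots,\psi_R$ on $\Omega$. It *accepts* $(S,B)$ if some linear functional $L$ on $\mathbb R^\Omega$ satisfies

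$$L(1)=1,\qquad L(\psi_j)\ge0,\qquad L\big(\psi_j\cdot(B-\mathrm{cost}_S)\big)\ge0\quad\text{for all }j .$$

In either model, *gap $(a,b)$* means that whenever $(S,B)$ is accepted, some pruning has cost at most $aB$ and error at most $bE$.

A formulation of size $R$ and gap $(a,b)$ gives a lifted relaxation of size $R+1$ and gap $(a,b)$. Take the slacks of its inequalities as the $\psi_j$. Applying $L$ to the coordinates of $\mathbf u_X$ then gives a point of the polyhedron with objective at most $B$.

The same holds for $r$ rounds of Sherali–Adams on (LP0) with the budget constraint added, with size $\nu^{O(Tr)}$. For the $\psi_j$, take the indicators of all patterns on at most $T(r+1)$ nodes, and their products with $E-\mathrm{err}$.

## 4 Pruning with a Hard Budget

First consider (LP0). Keeping the nodes with $y_h\ge1/a$ shows that it has gap $(a,a/(a-1))$. To see that this is tight, take $T$ identical stumps whose unit-cost feature reveals a balanced binary label. Setting all variables to $B<1/a$ gives error $(1-B)/2$. The only pruning of cost at most $aB$ is empty and has error $1/2$.

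A stronger program can easily handle this example. We now construct examples that are hard for every small program.

**From hypergraph to ensemble:** Let $U=U_1\cup\dots\cup U_T$, where the $U_t$ are disjoint copies of $[M]$. Let $H$ be a $\Delta$-regular hypergraph in which every edge has one vertex in each $U_t$. Repeated edges are allowed.

Features $1,\dots,T$ are free, and feature $T+1$ is binary and costs $1$. Tree $t$ uses threshold tests to find the value $u\in U_t$ of feature $t$, arriving at a node that we name $u$. This node tests feature $T+1$ and has two leaves. For each edge $(u_1,\dots,u_T)$ and each $y\in\{0,1\}$, the sample $S_H$ contains the example $(u_1,\dots,u_T,y)$ with label $y$.

The counts $e_h$ depend only on $M$ and $\Delta$, so all such hypergraphs give the same ensemble. For every pruning,

$$\mathrm{err}(X)=\frac{|U\setminus X|}{2|U|},\qquad \mathrm{cost}_{S_H}(X)=\text{the fraction of edges of $H$ that meet }X.\tag{1}$$

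We identify a subset of $U$ with the pruning that keeps it and all threshold tests.

**Proposition 4.1.** *For two trees, it is NP-hard to decide whether some pruning has cost at most $B$ and error at most $E$.*

**Proof.** It is NP-hard to decide whether a graph on $n$ vertices has a bisection cutting at most $k<n^2$ edges [7]. Make two copies $v_1,v_2$ of each vertex $v$. Replace each edge $uv$ by $u_1v_2$ and $v_1u_2$. Add parallel edges $v_1v_2$ until every degree is $\Delta=3n^2$.

A set $X$ meets $(\Delta|X|+\mathrm{cut}(X))/2$ edges. By (1), it has error at most $1/4$ and cost at most $1/2+k/(n\Delta)$ exactly when $|X|=n$ and $\mathrm{cut}(X)\le2k$. Such a set cannot separate $v_1$ from $v_2$. These sets therefore correspond to the bisections cutting at most $k$ edges. ∎

We turn to approximation. The function $\beta_T$ arises as follows.

**Lemma 4.2.** *For $1<a\le T$,*
$$\beta_T(a)=\max_{0\le w\le1/a}\frac{(1-aw)^{1/T}}{1-w},$$
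*and $\beta_T(a)>1$ if $a<T$.*

**Proof.** The function equals $1$ at $w=0$, and its derivative has the sign of $T-a-a(T-1)w$. At the zero of this expression, $1-aw=(a-1)/(T-1)$ and $1-w=(T/a)(1-aw)$. ∎

For the rest of this section, fix $1<a<T$ and $1\le b<\beta_T(a)$. By Lemma 4.2 we can fix a rational $\mu\in(0,1/a)$ and an $\eta>0$ with

$$a(\mu+5\eta)<1-\big(b(1-\mu)\big)^T-\eta .\tag{2}$$

Set $B=\mu+5\eta<1$, $E=(1-\mu)/2$ and $\kappa=\eta/T$. Let $q$ be the denominator of $\mu$, and let $\omega=\exp(2\pi\mathrm i/q)$. The parameter $n$ is sufficiently large throughout. Constants in $O(\cdot)$ depend only on fixed parameters.

**The hard samples:** Let $V=V_1\cup\dots\cup V_T$, with disjoint parts of size $n$. A *base* has $m=\Delta n$ edges. Each edge $e$ has a vertex $v_t(e)\in V_t$ and a shift $s_t(e)\in\mathbb Z_q$ for every $t$, and each vertex lies in $\Delta$ edges. The base defines a $\Delta$-regular hypergraph $H$ on $U=V\times\mathbb Z_q$. For every $e$ and every $j\in\mathbb Z_q$, it has the edge

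$$\big((v_t(e),\,s_t(e)+j)\big)_{t\le T}.$$

**Lemma 4.3.** *For some constant $\Delta$ and $\ell=\lfloor0.05\log_{2\Delta T}n\rfloor$, there is a base with the following properties.*

1. *Every $Y\subseteq U$ contains at most a fraction $(|Y|/|U|)^T+\eta$ of the edges of $H$.*
2. *After omitting at most $\eta m$ base edges, the vertex–edge incidence graph $G$ of the base has no cycle of length at most $2\ell$.*

**Proof.** Take $\Delta$ independent perfect matchings, each given by $T$ independent uniform bijections $[n]\to V_t$. Choose all shifts independently and uniformly.

Fix $Y$, and let $Z$ be $1/q$ times the number of edges of $H$ inside $Y$. Then
$$\mathbb EZ=m\prod_t\frac{|Y\cap U_t|}{|U_t|}\le m\Big(\frac{|Y|}{|U|}\Big)^T.$$
Reveal the $Tm$ pairs $(v_t(e),s_t(e))$ one at a time. Two outcomes of a step can be coupled by a transposition so that at most two base edges differ. Azuma's inequality gives $\Pr[Z>\mathbb EZ+\eta m]\le\exp(-\eta^2m/(8T))$. For $\Delta\ge8T^2q/\eta^2$, a union bound over the $2^{Tqn}$ sets proves part 1 with probability $1-o(1)$.

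A cycle of length $2j\le2\ell$ prescribes $2j$ values of the bijections. The expected number of such cycles is at most $m^j(Tn)^j(n-2j)^{-2j}\le(2\Delta T)^j$. So with probability at least $1/2$ there are at most $4n^{0.05}$ short cycles. Omit one base edge from each. ∎

The omitted edges still contribute to $H$. Call two vertices *close* if their distance in $G$ is at most $\ell$. Each vertex is close to at most $(2\Delta T)^\ell\le n^{0.05}$ vertices.

A *relabelling* is a pair $g=(\pi,\sigma)$, where $\pi$ permutes each $V_t$ and $\sigma\in\mathbb Z_q^V$. Let $S_g$ be the sample of the image of $H$ under $(v,i)\mapsto(\pi(v),i+\sigma_v)$. By (1), (2) and Lemma 4.3,

$$\mathrm{err}(X)\le bE\quad\Longrightarrow\quad \mathrm{cost}_{S_g}(X)\ge1-\big(b(1-\mu)\big)^T-\eta>aB.\tag{3}$$

Thus a relaxation with gap $(a,b)$ must reject $(S_g,B)$ for every $g$.

Fix $J\subset\mathbb Z_q$ of size $\mu q$. For $x\in\mathbb Z_q^V$, the pruning $X(x)=\{(v,i):x_v+i\in J\}$ has error exactly $E$. Define $g\cdot x$ by $(g\cdot x)_v=x_{\pi(v)}+\sigma_v$, and put

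$$F_e(z)=B-\Pr_{j\in\mathbb Z_q}\big[z_{v_t(e)}+s_t(e)+j\in J\text{ for some }t\big],\qquad F=\frac1m\sum_eF_e .$$

Then $|F_e|\le1$, and

$$B-\mathrm{cost}_{S_g}(X(x))=F(g\cdot x).\tag{4}$$

By (3), $F$ is negative everywhere. However, $F_e(z)=5\eta$ whenever $z$ *satisfies* $e$, meaning that the $T$ values $z_{v_t(e)}+s_t(e)$ are equal. The next lemma makes almost all edges look satisfied locally.

**Lemma 4.4.** *There is a constant $c\in(0,0.01]$ such that, for $d=\lfloor n^c\rfloor$, there are distributions $P_W$ on $\mathbb Z_q^W$, for all $W\subseteq V$ with $|W|\le d$, with the following properties.*

1. *They are consistent under taking marginals.*
2. *Each $z_v$ is uniform. Two sets of coordinates with no close pair between them are independent.*
3. *Every outcome has probability at least $(\kappa/q)^{|W|}$.*
4. *Each base edge that was not omitted is satisfied with probability at least $1-2\eta$.*

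**Proof.** Let $\rho\in(0,1)$ be a constant to be chosen. Give the step from $e$ to $v_t(e)$ in $G$ the phase $\omega^{s_t(e)}$, and give the reverse step the conjugate phase. The phase of a walk is the product over its steps. If $u,v$ are at distance $k\le\ell$, let $\Gamma(u,v)$ be $\rho^k$ times the phase of the unique shortest path from $u$ to $v$. Otherwise let $\Gamma(u,v)=0$.

We claim that $\Gamma+(1-\rho)\mathrm{Id}$ is positive semidefinite on every $W$ with $|W|\le\rho^{-\ell/5}$. Let $G'$ consist of $W$ and the shortest paths between its close pairs. It has at most $(\ell+1)|W|^2\le\rho^{-\ell/2}$ nodes. Let $A_k(u,v)$ be the sum of the phases of the non-backtracking walks of length $k$ from $u$ to $v$ in $G'$. By the girth bound, such a walk is determined by its endpoints and its positions at multiples of $\ell$. Hence $|A_k(u,v)|\le\rho^{-k/2}$.

Let $D$ be the degree matrix of $G'$. Extending walks by one step gives $A_1^2=A_2+D$, and $A_kA_1=A_{k+1}+A_{k-1}(D-\mathrm{Id})$ for $k\ge2$. This yields the Ihara–Bass type identity (see [2])

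$$\Big(\sum_{k\ge0}r^kA_k\Big)\big(\mathrm{Id}-rA_1+r^2(D-\mathrm{Id})\big)=(1-r^2)\,\mathrm{Id},\qquad 0\le r\le\rho .$$

The series is Hermitian, invertible and continuous in $r$, and it equals $\mathrm{Id}$ at $r=0$. It is therefore positive definite at $r=\rho$. On $W\times W$, its terms with $k\le\ell$ sum to $\Gamma$. The remaining terms have operator norm at most $|W|\rho^{\ell/2}/(1-\sqrt\rho)=o(1)$ there. This proves the claim. Choose $c$ so that $d\le\rho^{-\ell/5}$.

Draw a circularly symmetric complex Gaussian vector $(\xi_v)_{v\in W}$ with covariance $\Gamma+(1-\rho)\mathrm{Id}$. Set $z_v=\lfloor q\arg(\xi_v)/2\pi\rfloor$. Then replace each $z_v$, independently with probability $\kappa$, by a uniform value. Parts 1–3 follow.

For an edge that was not omitted, the variables $\omega^{s_t(e)}\xi_{v_t(e)}$ have variances $2-\rho$ and covariances $\rho^2$. Their joint law depends only on $\rho$ and $T$. For $\rho$ near enough to $1$, they lie in the same one of the $q$ sectors with probability at least $1-\eta$. The replacements affect the edge with probability at most $T\kappa=\eta$. ∎

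**From local distributions to all relaxations:** For $\alpha\in\mathbb Z_q^V$, let $\chi_\alpha(z)=\omega^{\sum_v\alpha_vz_v}$, and let $|\alpha|$ be the size of the support of $\alpha$. Write $f^{\le k}$ for the part of the Fourier expansion of $f$ with $|\alpha|\le k$. Norms and expectations use the uniform measure unless stated otherwise.

We use hypercontractivity [16, Theorem 10.21]: if $f=f^{\le k}$ and $r\ge2$, then

$$\|f\|_r\le(rq)^{k/2}\|f\|_2.\tag{5}$$

The complex case follows from the real case by the triangle inequality for $(\mathrm{Re}f)^2+(\mathrm{Im}f)^2$ in $L^{r/2}$. Applying Hölder's inequality and (5) to $\langle f,f^{\le k}\rangle$ gives, for every $f\ge0$,

$$\|f^{\le k}\|_2\le(rq)^{k/2}\,\|f\|_\infty^{1/r}\,(\mathbb Ef)^{1-1/r}.\tag{6}$$

Define a linear functional $\Lambda$ as follows. If $|\alpha|\le d$, then $\Lambda(\chi_\alpha)$ is the expectation of $\chi_\alpha$ under Lemma 4.4. Otherwise $\Lambda(\chi_\alpha)=0$. The functional is real on real functions, and it equals the local expectation on functions of at most $d$ coordinates. Also, $|\Lambda(f)|$ is at most the sum of the absolute values of the Fourier coefficients of $f$. For $F_e$ and $F$, that sum is at most $q^T$.

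For a function $\phi$ on relabellings and a function $\psi$ on $\mathbb Z_q^V$, put

$$(\phi*\psi)(z)=\mathbb E_g\big[\phi(g)\,\psi(g^{-1}z)\big],$$

where $g^{-1}z$ is the unique $x$ with $g\cdot x=z$. Defining $\pi\alpha$ by $(\pi\alpha)_{\pi(v)}=\alpha_v$, we have

$$\psi(g^{-1}z)=\sum_\alpha\hat\psi(\pi\alpha)\,\overline{\chi_\alpha(\sigma)}\,\chi_\alpha(z).\tag{7}$$

**Lemma 4.5.** *For $\phi,\psi\ge0$ and $\Phi\in\{1,F\}$,*

$$\big|\Lambda\big(\Phi\cdot(\phi*\psi)\big)\big|\le(4q)^{2d}\,\big(\|\phi\|_\infty\|\psi\|_\infty\big)^{1/4}\,(\mathbb E\phi\;\mathbb E\psi)^{3/4}.$$

**Proof.** Write $\phi_\pi=\phi(\pi,\cdot)$. By (7), the coefficient of $\chi_\alpha$ in $\phi*\psi$ is $\mathbb E_\pi[\hat\phi_\pi(\alpha)\hat\psi(\pi\alpha)]$. We have $|\Lambda(\Phi\chi_\alpha)|\le q^T$, and this quantity vanishes for $|\alpha|>d+T$. By Cauchy–Schwarz, the left side is at most
$$q^T\,\mathbb E_\pi\|\phi_\pi^{\le d+T}\|_2\,\|\psi^{\le d+T}\|_2.$$
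Apply (6) with $r=4$, then Jensen's inequality in $\pi$, and use $d\ge2T$. ∎

The next lemma is the main step. Although $F$ is negative everywhere, $\Lambda$ gives it a positive value against every product of two densities that are not too concentrated.

**Lemma 4.6.** *Fix any constant $C>0$. For large $n$, if $0\le\phi,\psi\le2^{Cd}$ and $\mathbb E\phi=\mathbb E\psi=1$, then*
$$\Lambda\big(\Phi\cdot(\phi*\psi)\big)\ge\kappa^d\qquad\text{for }\Phi\in\{1,F\}.$$

**Proof.** Put $p=d^2$. Let $\delta=2^{-C'd}$, where the constant $C'$ is large enough that $(4q)^{2d}2^{Cd/2}\delta^{3/4}\le\kappa^d$.

*Step 1: splitting $\phi$.* View $g$ as a string with coordinates $g_v=(\pi(v),\sigma_v)$. While the remaining part of $\phi$ has mean at least $\delta$, consider the distribution proportional to it. Choose an inclusion-maximal $I\subseteq V$, possibly empty, such that some value of $g_I$ has probability at least $n^{-0.9|I|}$. Split off the part on which $g_I$ takes this value, and call it a *piece*.

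Let $\mathcal D$ be the distribution proportional to a piece. By maximality,

$$\Pr_{\mathcal D}[g_W=y]\le n^{-0.9|W|}\qquad\text{for every $W$ disjoint from $I$ and every }y.\tag{8}$$

The mean of the piece is at least $\delta n^{-0.9|I|}$. It is at most $2^{Cd}(3/n)^{|I|}$, because $n!/(n-j)!\ge(n/3)^j$. Hence $|I|=O(d/\log n)$, and in particular $|I|\le d/4$. The density of $\mathcal D$ relative to the uniform distribution is at most $2^{Cd}n^{0.9|I|}/\delta=2^{O(d)}\le2^p$.

For each piece, let $\Psi(z)=\mathbb E_{g\sim\mathcal D}\,\psi(g^{-1}z)$. We will show that

$$\Lambda(\Phi\Psi)\ge4\kappa^d.\tag{9}$$

This suffices. The means of the pieces sum to at least $1/2$, and by Lemma 4.5 the final remainder contributes at least $-\kappa^d$.

*Step 2: the main term.* Fix a piece. For $\zeta\in\mathbb Z_q^I$, let $1_\zeta$ be the indicator of $z_I=\zeta$, and write $P(\zeta)=P_I(\zeta)$. Let $\psi_\zeta$ be the restriction of $\psi$ obtained by setting $x_{\pi(v)}=\zeta_v-\sigma_v$ for $v\in I$. This restriction is the same for all $g$ in the piece. Its mean $m_\zeta$ satisfies $\sum_\zeta m_\zeta=q^{|I|}$. As in (7),

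$$\Lambda(\Phi\Psi)=\sum_\zeta\Big(m_\zeta\Lambda(\Phi1_\zeta)+\sum_{k\ge1}\mathbb E_{\mathcal D}\sum_{|\alpha|=k}\Lambda(\Phi1_\zeta\chi_\alpha)\,\hat\psi_\zeta(\pi\alpha)\,\overline{\chi_\alpha(\sigma)}\Big),\tag{10}$$

where from now on $\alpha$ is supported outside $I$.

At most $\Delta dn^{0.05}=o(m)$ base edges have a vertex close to $I$. Every other edge that was not omitted is satisfied with probability at least $1-2\eta$, even conditionally on $z_I=\zeta$. Since $F_e=5\eta$ on a satisfied edge and $F_e\ge5\eta-1$ always, the conditional mean of $F$ is at least $5\eta-2\eta-\eta-o(1)$. Thus, for both choices of $\Phi$,

$$\Lambda(\Phi1_\zeta)\ge\eta P(\zeta).\tag{11}$$

*Step 3: the nonzero coefficients.* Since $F$ is an average of the $F_e$, it is enough to bound the other terms of (10) with $\Phi$ replaced by $\Phi_0\in\{1,F_e\}$, for a fixed $e$. Fix $\zeta$ and $k\ge1$. For $|\alpha|=k$ put $\Lambda_\alpha=\Lambda(\Phi_01_\zeta\chi_\alpha)$. Write $I^+$ for $I$ together with the vertices of $e$.

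Every character in the expansion of $\Phi_01_\zeta\chi_\alpha$ agrees with $\alpha$ outside $I^+$. So $\Lambda_\alpha=0$ when $k>d+T$, and we may assume $k\le2d$.

If $k\le d/2$, the function depends on at most $d$ coordinates, so $|\Lambda_\alpha|\le P(\zeta)$. Otherwise $k>|I|$. The absolute Fourier coefficients of $1_\zeta$ sum to $1$, so $|\Lambda_\alpha|\le q^T\le q^T(q/\kappa)^kP(\zeta)$ by Lemma 4.4(3). In both cases,

$$|\Lambda_\alpha|\le O(1)^kP(\zeta).\tag{12}$$

By Lemma 4.4(2), $\Lambda_\alpha=0$ unless each point of the support of $\alpha$ is close to $I^+$ or to another point of the support. For such a support, each component of the closeness graph has a point close to $I^+$ or has at least two points. We can therefore list the support so that all but at most $k/2$ points are close to $I^+$ or to an earlier point. Each point of the latter kind has at most $3dn^{0.05}$ possibilities. Hence

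$$\#\{\alpha:|\alpha|=k,\ \Lambda_\alpha\ne0\}\le(2q)^k(Tn)^{k/2}(3dn^{0.05})^k=O(n^{0.56})^k.\tag{13}$$

*Step 4: the error terms.* Put

$$Z_\pi(\sigma)=\sum_{|\alpha|=k}\Lambda_\alpha\,\hat\psi_\zeta(\pi\alpha)\,\overline{\chi_\alpha(\sigma)},$$

and set $Z_\pi=0$ if $\pi$ disagrees with the piece on $I$. We use the randomness of $\pi$ to bound the norm of $Z_\pi$, and then the randomness of $\sigma$ to bound its value.

Let $\tilde m_\zeta=m_\zeta+2^{-p}$. Since $\psi\le2^p$, inequality (6) with $r=p$ gives $\|\psi_\zeta^{\le k}\|_2\le4(pq)^{k/2}\tilde m_\zeta$. By (8), $\pi\alpha$ takes any given value with probability at most $k!\,q^kn^{-0.9k}=O(n^{-0.89})^k$. Combining these bounds with Parseval's identity, (12), (13) and $p\le n^{0.02}$ gives

$$\mathbb E_{\mathcal D}\|Z_\pi\|_2^2\le O(n^{0.56-0.89+0.02})^k\,P(\zeta)^2\tilde m_\zeta^2 .$$

Let $Z^*(g)=Z_\pi(\sigma)/\|Z_\pi\|_2$, with $0/0=0$. Applying (5) for each $\pi$ gives $\mathbb E|Z^*|^{2p}\le(2pq)^{kp}$. The density of $\mathcal D$ is at most $2^p$, so

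$$\mathbb E_{\mathcal D}|Z^*|^2\le\big(2^p(2pq)^{kp}\big)^{1/p}=O(n^{0.02})^k .$$

By Cauchy–Schwarz, $\mathbb E_{\mathcal D}|Z_\pi(\sigma)|\le O(n^{-0.29})^{k/2}P(\zeta)\tilde m_\zeta$. For large $n$, the sum over $k\ge1$ is at most $(\eta/2)P(\zeta)\tilde m_\zeta$. Substituting this and (11) into (10), and using Lemma 4.4(3),

$$\Lambda(\Phi\Psi)\ge\frac\eta2\sum_\zeta P(\zeta)m_\zeta-2^{-p}\ge\frac\eta2\kappa^{d/4}-2^{-d^2}\ge4\kappa^d .$$

This proves (9). ∎

We can now prove the main result.

**Theorem 4.7.** *Let $T\ge2$, $1<a<T$ and $1\le b<\beta_T(a)$. There is an $\varepsilon>0$ such that, for infinitely many $\nu$, some ensemble of $T$ trees with $\nu$ nodes and some error target have the following property. Every formulation or lifted relaxation with gap $(a,b)$ has size at least $\exp(\nu^\varepsilon)$.*

**Proof.** Our ensemble has $\nu=\Theta(n)$ nodes. It therefore suffices to rule out a lifted relaxation $\psi_1,\dots,\psi_R$ with gap $(a,b)$ and $R\le2^d$.

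By (3), such a relaxation rejects every $(S_g,B)$. By Farkas' lemma, for each $g$ the constant $-1$ is a nonnegative combination, on $\Omega$, of the functions $\psi_j$ and $\psi_j\cdot(B-\mathrm{cost}_{S_g})$. Evaluate this identity at $X(x)$ and use (4) and $\psi_1=1$. We obtain

$$Q_0(g,x)+F(g\cdot x)\,Q_1(g,x)=0,\tag{14}$$

where $Q_0\ge1$, and each $Q_i$ is a sum of at most $R$ nonnegative rank-one matrices. Since $F\ge-1$, we have $Q_1\ge Q_0>0$.

By Sinkhorn's theorem [18], the rows and columns of a positive rectangular matrix can be multiplied by positive numbers so that every row and column has mean $1$. Do this to $Q_1$, and apply the same factors to $Q_0$. Identity (14) and the inequality $Q_0\le Q_1$ are preserved.

Write each nonzero rank-one term as $\lambda\,\phi(g)\psi(x)$, with $\lambda>0$ and $\mathbb E\phi=\mathbb E\psi=1$. Each term is at most $Q_1$, so averaging over $x$ or over $g$ shows that $\phi,\psi\le1/\lambda$. The weights $\lambda$ of the terms of $Q_1$ sum to $1$.

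Substitute $x=g^{-1}z$ in (14), average over $g$, and apply $\Lambda$. This gives

$$\sum_{\text{terms}}\lambda\,\Lambda\big(\Phi\cdot(\phi*\psi)\big)=0,\tag{15}$$

with $\Phi=1$ for the terms of $Q_0$ and $\Phi=F$ for those of $Q_1$.

Choose a constant $C\ge2$ with $2^{d+1}(4q)^{2d}2^{-Cd/2}<\kappa^d/2$. By Lemma 4.5, each term of (15) has absolute value at most $(4q)^{2d}\sqrt\lambda$. So the terms with $\lambda<2^{-Cd}$ contribute less than $\kappa^d/2$ in absolute value.

By Lemma 4.6, every other term is at least $\lambda\kappa^d$. The weights of these terms sum to at least $1-2^{d-Cd}\ge1/2$. The left side of (15) is therefore positive, a contradiction. ∎

**Corollary 4.8.** *For every $T\ge2$, gap $(1,b)$ requires size $\exp(\nu^{\Omega(1)})$ for every constant $b$. So does gap $(a,1)$ for every $a<T$.*

**Proof.** A gap remains valid when $a$ is increased. We have $\beta_T(a)\to\infty$ as $a\downarrow1$, and $\beta_T(a)>1$ for $1<a<T$. ∎

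Charging each tree separately overestimates the cost by a factor of at most $T$. When the error target must be met exactly, small linear programs thus have no better worst-case cost factor than this estimate, which ignores feature sharing.

**Unit costs:** The theorem also holds when every feature costs $1$. Above each node of $U$, insert the same $r-1$ tests of new features that are constant on the sample. Let $X(x)$ keep these tests only above its own nodes of $U$, and use the budget $T+rB$. The right side of (4) becomes $rF(g\cdot x)$. Every pruning costs at least $r$ times the fraction of edges that it meets. So, for a large constant $r$, the conclusion of (3) holds for the new budget, and the proof is unchanged.

## 5 A Matching Linear Program

We now show that the threshold cannot be raised. We enumerate the few pruning decisions that have a large effect on the error, and round the remaining subtrees independently.

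**Theorem 5.1.** *Fix $T\ge2$, $1<a\le T$ and $b>\beta_T(a)$. Every ensemble and error target have a formulation of size $\nu^{O(1)}$ with gap $(a,b)$. When it accepts $(S,B)$, a pruning with cost at most $aB$ and error at most $bE$ can be found in expected polynomial time.*

**Proof.** By continuity, choose $a'\in(1,a)$ with $b'=\beta_T(a')<b$. Then choose $\delta>0$ with

$$\frac{a'}a+\frac{\delta b'}{(b-b')^2}<1.\tag{16}$$

Let $\Theta=E-\mathrm{err}_0$. If $\Theta<0$, the empty polyhedron suffices, so assume $\Theta\ge0$.

Call an internal node *heavy* if the $\gamma_h$ in its subtree sum to more than $\delta\Theta$, and *light* otherwise. Predecessors of heavy nodes are heavy. For $X\in\Omega$, the topmost heavy nodes outside $X$ have disjoint subtrees, so there are at most $1/\delta$ of them. They determine which heavy nodes lie in $X$. Thus at most $(\nu+1)^{1/\delta}$ patterns on the heavy nodes need to be considered.

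For each pattern, take the polytope of (LP0) with the heavy variables fixed accordingly. Our formulation is the convex hull of these polytopes. By Balas' theorem [1], the convex hull of nonempty polytopes with $R_1,R_2,\dots$ inequalities is a projection of a polyhedron with at most $\sum_i(R_i+1)$ inequalities. The size is therefore $\nu^{O(T+1/\delta)}$.

If $(S,B)$ is accepted, one of the polytopes contains a point $(y,w)$ of cost at most $B$. Round it as follows.

1. Keep a heavy node $h$ exactly when $y_h=1$.
2. For each maximal subtree of light nodes, draw an independent uniform $\theta\in[0,1]$. Keep its node $h$ exactly when $\theta>b'(1-y_h)$.

The result $X$ is a pruning, because $y$ does not increase down a tree and $b'\ge1$. Each internal node is dropped with probability $\min\{1,b'(1-y_h)\}$. Different trees are rounded independently, so Lemma 4.2 gives

$$\Pr[\tau\cap X=\emptyset]\ge\min\{1,b'(1-w_\tau)\}^T\ge1-a'w_\tau .$$

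The expected cost is thus at most $a'B$. By Markov's inequality, the cost exceeds $aB$ with probability at most $a'/a$.

The excess error $\mathrm{err}(X)-\mathrm{err}_0$ has mean at most $b'\Theta$. It is a nonnegative constant plus a sum of independent variables in $[0,\delta\Theta]$, so its variance is at most $\delta b'\Theta^2$. If $\Theta=0$, it is zero almost surely. Otherwise, by Chebyshev's inequality, it exceeds $b\Theta$ with probability at most $\delta b'/(b-b')^2$.

By (16), with constant probability the cost is at most $aB$ and the error is at most $\mathrm{err}_0+b\Theta\le bE$. Both conditions can be checked, so we repeat until they hold. ∎

**Complexity:** The algorithm does not need the convex hull, and it only needs the variables $w_\tau$ with $c_\tau(S)>0$. It solves at most $(\nu+1)^{1/\delta}$ independent copies of (LP0). To minimize error under a given budget, it tries the at most $NT+1$ possible values of $E$. Table 1 shows the resulting thresholds.

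| Budget factor $a$ | $T=2$ | $T=3$ | $T=10$ | $T=40$ | (LP0), any $T$ |
|---|---|---|---|---|---|
| 1.10 | 1.74 | 2.70 | 6.31 | 9.24 | 11 |
| 1.25 | 1.25 | 1.67 | 3.14 | 4.30 | 5 |
| 1.50 | 1.06 | 1.26 | 2.02 | 2.62 | 3 |

*Table 1: The error threshold $\beta_T(a)$, compared with the factor $a/(a-1)$ of the original relaxation.*

## 6 Conclusion

A linear program solves penalized ensemble pruning exactly, but under a hard budget polynomial-size linear programs have the approximation threshold $b=\beta_T(a)$. The relaxation of Nan et al. can be improved substantially for a few trees, and the possible improvement vanishes as the ensemble grows. These are worst-case results for their objective, the average error of the trees. They leave open the boundary case $b=\beta_T(a)$ and the corresponding threshold for semidefinite programs.
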